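# Sharp Mixing Times and Cutoff for Bernoulli Autoregressive Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bernoulli autoregressive (BAR) process is a Markov chain on $\{0,1\}^p$ specified by a signed directed graph, a weight matrix $\bar A$ and a noise bias $\rho_w$. Katselis, Beck and Srikant bounded its mixing time by $\log p/\log(1/\alpha)+O(1)$, where $\alpha<1$ bounds the row sums of $\bar A$. We sharpen this theorem in two ways. First, if the column sums are also at most $\alpha$, the mixing time is at most $\min\{t:\|\bar A^t\mathbf 1\|_2\le 1\}+O(1)$, with equality when all influences are positive. For arbitrary signs, convergence from any initial state takes place in a window of bounded length. For general columns, these statements hold with an explicit error term. Second, with no added hypothesis, we strictly reduce the coefficient of $\log p$ for every $\rho_w$. It can be halved if and only if $\rho_w(1-\rho_w)\ge 1/6$, and the halved bound is optimal up to an additive constant.

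## 1 Introduction

Opinions, infections and gene activities are often recorded as binary time series on the nodes of a network. Katselis, Beck and Srikant (2016) proposed the BAR process as a model for such data. At each step, every node is redrawn with a probability that is an affine function of the previous states of its parents. The mixing time of this chain measures how long the network remembers its initial state. It also enters as a factor in the sample complexity of their structure estimator.

Their Theorem 3 states that if the weights into each node sum to at most $\alpha<1$, then
$$t_{mix}(\theta)\le\left\lceil\frac{\log\big(p/(\theta(1-\alpha))\big)}{\log(1/\alpha)}\right\rceil. \tag{1}$$
The proof waits until two coupled copies agree at every node. A chain can mix much earlier, because a few disagreements are hidden by the noise. We ask when a given BAR process actually mixes, and what the best bound of the form (1) is.

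### 1.1 Main Results

We show that the relevant time is the first $t$ at which $\|\bar A^t\mathbf 1\|_2\le1$. It bounds the mixing time of every BAR process up to an error $O(1+\log K)$, where $K\in[1,p]$ measures how much influence a single node can have. For positive influences it equals the mixing time, up to the same error. The same error bounds the window of convergence, for all signs and all initial states. No bound on the degrees and no weak-interaction assumption is needed.

We also improve (1) under its original hypotheses. For $\rho_w(1-\rho_w)\ge1/6$, the worst-case mixing time is $\log p/(2\log(1/\alpha))+O(1)$. For all other $\rho_w$, its leading coefficient lies strictly between this one and the one in (1).

### 1.2 Other Related Work

Later work on the BAR model, such as Xie et al. (2020), concerns estimation. We know of no published improvement of the leading term in (1).

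The BAR process is a synchronous, signed relative of the noisy voter model of Granovsky and Madras (1995). For unbiased noise of the same rate at every site, Cox, Peres and Steif (2016) proved the upper bound with the factor $1/2$. They obtained cutoff when the voting kernel has bounded rates and a nearly uniform stationary law. Their proof conditions on a genealogical forest and applies a tree comparison of Evans et al. (2000). We borrow this conditioning in Section 6. Caddeo and Lubetzky (2025) proved cutoff from every initial state on graphs of subexponential growth.

For the Ising model at sufficiently high temperature, Lubetzky and Sly (2017) located the cutoff by a sum of squared magnetizations. Our Lemma 4 adapts their information percolation argument, which uses a second moment bound of Miller and Peres (2012). We avoid a high-temperature condition by first restricting to a sparse random set of nodes, an update support in the sense of Lubetzky and Sly (2013). Lemma 1 is in the spirit of the revealment inequality of Schramm and Steif (2010). Pedrotti and Salez (2025) also control a cutoff window through variance bounds for the two laws being compared.

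The value $1/6$ is known from reconstruction on trees (Ricci-Tersenghi et al., 2019). The Kesten–Stigum bound fails for strong bias (Mossel, 2001) and is tight for sufficiently weak bias (Borgs et al., 2006). Liu and Ning (2019) proved that $1/6$ separates the two behaviors on regular trees of large degree. Our forests are irregular and have edges of both signs, so we prove the inequality we need directly (Lemma 5).

### 1.3 Organization

Section 2 gives an informal overview, and Section 3 sets up the model. The results are stated in Section 4 and proved in Sections 5 and 6. Section 7 gives worst-case lower bounds, and Section 8 concludes.

## 2 Main Contributions: A Conceptual Overview

**Theorem 1** *(Mixing time of a given process, informal).* Suppose that no node has a very large influence. Then a BAR process passes from far from stationarity to close to it in $O(1)$ steps, from any initial state. This happens no later than $O(1)$ steps after $\|\bar A^t\mathbf 1\|_2$ falls to $1$. For positive influences and the worst initial state, it happens within $O(1)$ steps of that time.

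**Theorem 2** *(Worst-case mixing time, informal).* The leading term of (1) is never optimal. It can be halved exactly when $\rho_w(1-\rho_w)\ge1/6$.

The $i$th entry of $\bar A^t\mathbf 1$ is the probability that node $i$ still carries an initial value at time $t$. A coupling argument adds these probabilities. If they acted like small biases of independent coins, one would add their squares instead.

The obstacle is that many nodes can carry the same initial value, and such a cluster is easy to detect. For Theorem 1, we show that a few extra steps thin all clusters. For Theorem 2, we bound the information that a cluster of any shape can hold.

## 3 Bernoulli Autoregressive Processes

Let $\bar A=[a_{ij}]$ be a nonnegative $p\times p$ matrix with row sums $\alpha_i\in(0,1)$, and put $b_i=1-\alpha_i$. Each edge $j\to i$ is either positive, with $f_{ij}(z)=z$, or negative, with $f_{ij}(z)=1-z$. Fix $\rho_w\in(0,1)$ and let $\rho_*=\min(\rho_w,1-\rho_w)$. Given $X_{k-1}$, the coordinates of $X_k$ are independent, and
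$$P(X_k(i)=1\mid X_{k-1})=\sum_j a_{ij}f_{ij}(X_{k-1}(j))+b_i\rho_w. \tag{2}$$
This is the general model of Katselis, Beck and Srikant, with the noise vector averaged out.

Write $\mathbf P$ for the transition matrix and $\pi$ for its stationary law. Set
$$d_x(t)=\|\mathbf P^t(x,\cdot)-\pi\|_{TV},\qquad d(t)=\max_x d_x(t)\le\max_{x,y}\|\mathbf P^t(x,\cdot)-\mathbf P^t(y,\cdot)\|_{TV}.$$
Let $t_x(\theta)=\min\{t:d_x(t)\le\theta\}$ and $t_{mix}(\theta)=\max_x t_x(\theta)$.

Let $\hat A$ be $\bar A$ with the entries of negative edges negated. The process is *balanced* if $\hat A=\pm S\bar AS$ for a diagonal matrix $S$ with diagonal entries $\pm1$. This includes the case of all positive edges and the case of all negative edges.

**Lineages.** Attach to each point $(i,k)$ with $k\ge1$ an independent *instruction* $\omega_{i,k}$. With probability $a_{ij}$ it is "copy $j$", which sets $X_k(i)=f_{ij}(X_{k-1}(j))$. With probabilities $b_i\rho_w$ and $b_i(1-\rho_w)$ it is "reset to 1" and "reset to 0". This realizes (2).

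The *lineage* of $(i,t)$ follows the copy instructions backward until it meets a reset or reaches time $0$. It visits $(j,t-k)$ with probability $(\bar A^k)_{ij}$. It therefore reaches time $0$ with probability $h_t(i)$, where
$$h_t=\bar A^t\mathbf 1.$$
Two lineages that meet stay together. Hence lineages arriving at different points of the same time level have followed disjoint paths. The probability that prescribed disjoint paths are all followed is the product of their probabilities. We call these two facts the *disjointness property*.

## 4 Main Results

Throughout, $\alpha$ is any number with $\max_i\alpha_i\le\alpha<1$. Constants in $O(\cdot)$ depend only on $\alpha$, $\rho_w$ and $\theta$.

### 4.1 Mixing Time and Cutoff for a Given BAR Process

Let $\delta_k$ be the largest column sum of $\bar A^k$, and define
$$K=\sup_{k\ge0}\alpha^{-k}\delta_k,\qquad t_*=\min\{t\ge0:\|h_t\|_2\le1\}.$$
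We always have $1\le K\le p$. If the column sums of $\bar A$ are at most $\alpha$, then $K=1$.

**Theorem 3.** *Consider any BAR process, and let*
$$s_0=\left\lceil\frac{\log\big(8K^3\rho_*^{-2}(1-\alpha)^{-4}\big)}{\log(1/\alpha)}\right\rceil.$$
*For all $t\ge0$, $s\ge1$ and $x\in\{0,1\}^p$,*
$$d(t+s_0)\le3\|h_t\|_2, \tag{3}$$
$$d_x(t+s)^2\,(1-d_x(t))\le\frac{K\alpha^s}{1-\alpha}. \tag{4}$$
*If the process is balanced, then also*
$$(1-d(t))\,\|h_t\|_2^2\le\frac{4K}{1-\alpha^2}. \tag{5}$$
*Consequently:*

1. *For every $\theta\in(0,1)$, we have $t_{mix}(\theta)\le t_*+O(1+\log K)$.*
2. *For balanced processes, $|t_{mix}(\theta)-t_*|=O(1+\log K)$.*
3. *For every $\theta<1/2$ and every $x$, we have $t_x(\theta)-t_x(1-\theta)=O(1+\log K)$. The same holds for $t_{mix}$.*

**Remarks.**

1. A sequence of BAR processes thus has cutoff, from any initial states, whenever the corresponding mixing times grow faster than $1+\log K$. If the nonzero weights are at least $a_{min}$, then $t_*\ge\log p/(2\log(1/a_{min}))$. So for fixed $a_{min}$, balanced processes with $K=p^{o(1)}$ have worst-case cutoff at $t_*$.
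2. The order of the error in item 2 cannot be reduced. Take $p/m$ disjoint groups of $m$ nodes. In each group, every node has the same member of the group as its only parent, with weight $\alpha$. Then $K=m$. The mixing time is within one step of that of the $p/m$ parents. By item 2 applied to them, it equals $t_*-\log K/(2\log(1/\alpha))+O(1)$.

### 4.2 Mixing Time Bound for All BAR Processes

Let $r=\frac12-\frac1{2\sqrt3}\approx0.2113$, so that $r(1-r)=1/6$. Put
$$\kappa=\min(1,\rho_*/r),\qquad \lambda=\frac{\alpha^2}{\alpha+(1-\alpha)\kappa}.$$

**Theorem 4.** *Every BAR process satisfies $d(t)^2\le\frac32\,p\lambda^t$. Hence*
$$t_{mix}(\theta)\le\left\lceil\frac{\log\big(3p/(2\theta^2)\big)}{\log(1/\lambda)}\right\rceil.$$
*Here $\lambda<\alpha$ for every $\rho_w$, and $\lambda=\alpha^2$ when $\rho_w(1-\rho_w)\ge1/6$.*

Section 7 shows that both the value $\alpha^2$ and the threshold $1/6$ are optimal.

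## 5 Proof of Theorem 3

We first prove (4) and (5), and then (3). Put $G=K/(1-\alpha)$, so that $\sum_{k\ge s}\delta_k\le G\alpha^s$ for every $s\ge0$.

### 5.1 Decay of Correlations

**Lemma 1.** *Let $\mu$ be $\pi$ or $\mathbf P^t(x,\cdot)$. For every function $g$ and every $s\ge1$,*
$$\mathrm{Var}_\mu(\mathbf P^sg)\le G\alpha^s\,\mathrm{Var}_{\mu\mathbf P^s}(g).$$

*Proof.* It suffices to take $X_0=x$, since $t\to\infty$ gives the stationary case. Put $T=t+s$. Let $Q_k$ be the set of $j$ such that $(j,k)$ lies on a lineage started at time $T$. By a union bound, $P(j\in Q_k)\le\delta_{T-k}$.

Let $Z_k$ record the instructions $\omega_{j,l}$ with $k<l\le T$ and $j\in Q_l$. It determines $Q_k$. For $0\le k\le t$, let $\mathcal O_k$ be the $\sigma$-field of all instructions at times $k+1,\dots,t$. We claim that every function $F$ of $Z_k$ satisfies
$$\mathrm{Var}\,E[F\mid\mathcal O_k]\le e_k\mathrm{Var}\,F,\qquad e_k=\sum_{l=k+1}^t\delta_{T-l}. \tag{6}$$

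For $k=t$ the $\sigma$-field is trivial, and (6) holds. Assume (6) for some $k\ge1$, and let $F$ be a function of $Z_{k-1}$. For each instruction at time $k$, choose an orthonormal basis of its functions that contains the constant $1$. Let $\{\phi_\nu\}$ be the product basis, with $\phi_0=1$. These instructions are independent of $(Z_k,\mathcal O_k)$, so
$$F=\sum_\nu F_\nu(Z_k)\,\phi_\nu,\qquad E[F\mid\mathcal O_{k-1}]=\sum_\nu E[F_\nu\mid\mathcal O_k]\,\phi_\nu.$$

If $\nu\ne0$, then $\phi_\nu$ has a mean-zero factor in some coordinate $j$. On the event $j\notin Q_k$, the function $F$ does not depend on $\omega_{j,k}$, and so $F_\nu=0$. Cauchy–Schwarz gives $(EF_\nu)^2\le\delta_{T-k}EF_\nu^2$. Applying (6) to each $F_\nu$, we obtain
$$\begin{aligned}
\mathrm{Var}\,E[F\mid\mathcal O_{k-1}]
&=\mathrm{Var}\,E[F_0\mid\mathcal O_k]+\sum_{\nu\ne0}\Big(\mathrm{Var}\,E[F_\nu\mid\mathcal O_k]+(EF_\nu)^2\Big)\\
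&\le e_k\mathrm{Var}\,F_0+(e_k+\delta_{T-k})\sum_{\nu\ne0}EF_\nu^2\;\le\; e_{k-1}\mathrm{Var}\,F.
\end{aligned}$$
This proves (6) for all $k$. Finally, $g(X_T)$ is a function of $Z_0$, its conditional expectation given $\mathcal O_0$ is $\mathbf P^sg(X_t)$, and $e_0\le G\alpha^s$. ∎

### 5.2 The Window and the Lower Bound

We use a standard comparison of means.

**Lemma 2.** *For probability measures $\mu,\nu$ and any function $f$,*
$$\sqrt{1-\|\mu-\nu\|_{TV}}\;|\mu f-\nu f|\le\sqrt{\mathrm{Var}_\mu f}+\sqrt{\mathrm{Var}_\nu f}.$$

*Proof.* The measure $\mu\wedge\nu$ has mass $1-\|\mu-\nu\|_{TV}$. Apply the triangle inequality in $L^2(\mu\wedge\nu)$ to the constant function $(f-\nu f)-(f-\mu f)$. ∎

*Proof of (4).* Let $g$ be the indicator of an event attaining $d_x(t+s)$. Apply Lemma 2 with $\mu=\mathbf P^t(x,\cdot)$, $\nu=\pi$ and $f=\mathbf P^sg$. By Lemma 1, both variances are at most $G\alpha^s/4$. ∎

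*Proof of (5).* By (2), $X_k=\hat AX_{k-1}+c+\zeta_k$ for a fixed vector $c$. The $\zeta_k$ are martingale differences with conditional covariance matrix at most $I/4$. The squared spectral norm of a matrix is at most the product of its largest absolute row and column sums. Hence $\|\hat A^k\|_2^2\le K\alpha^{2k}$. For every unit vector $u$ and every deterministic initial state, it follows that
$$\mathrm{Var}(u^TX_t)\le\sigma^2:=\frac{K}{4(1-\alpha^2)}.$$
Letting $t\to\infty$ gives the same bound under $\pi$.

Choose $x,y\in\{0,1\}^p$ with $x-y=S\mathbf 1$. The means of $X_t$ from these two states differ by $\hat A^tS\mathbf 1=\pm Sh_t$. Take $u$ in this direction, and compare each of the two laws with $\pi$ by Lemma 2. This gives $\sqrt{1-d(t)}\,\|h_t\|_2\le4\sigma$. ∎

### 5.3 The Size of a Surviving Cluster

Fix $t\ge1$. Let $\mathcal S_i$ be the event that the lineage of $(i,t)$ reaches time $0$. On this event, let $C_i$ be the set of nodes whose lineages from time $t$ end at the same point of time $0$.

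**Lemma 3.** *With $z=1/(4G^2)$, we have $E[e^{z|C_i|}\mid\mathcal S_i]\le2$.*

*Proof.* Condition on the whole lineage $(\gamma_k,k)_{0\le k\le t}$ of $(i,t)$. The instructions off this path remain independent, with their original laws. Let $Y_k\in\{0,1\}^p$ indicate the nodes whose lineages from time $k$ end at $(\gamma_0,0)$. Then $Y_k(\gamma_k)=1$. Given the past, the other coordinates of $Y_k$ are independent Bernoulli variables with means $(\bar AY_{k-1})_l$. So for any vector $w\ge0$,
$$E[e^{w^TY_k}\mid Y_0,\dots,Y_{k-1}]\le\exp\big(\|w\|_\infty+(e^w-\mathbf 1)^T\bar AY_{k-1}\big),$$
where $e^w$ is taken entrywise.

Define $w_0=z\mathbf 1$ and $w_{n+1}=\bar A^T(e^{w_n}-\mathbf 1)$. Put $u_n=\|w_n\|_\infty$ and $U_n=u_0+\dots+u_n$. Iterating the last inequality bounds the conditional expectation of $e^{z|C_i|}$ by $e^{U_t}$.

We show by induction that $U_n\le1/(2G)$. This holds for $n=0$. If it holds for $n-1$, we may use $e^v-1\le v+v^2$ on $[0,1]$ and unroll the recursion. For all $l\le n$, this gives
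$$u_l\le\delta_lz+\sum_{m<l}\delta_{l-m}u_m^2.$$
Summing over $l$ yields $U_n\le Gz+GU_{n-1}^2\le1/(2G)$. Thus $e^{U_t}\le e^{1/2}<2$. ∎

### 5.4 Observing a Fixed Set of Nodes

Put $L=1/((1-\alpha)\rho_*)\ge2$. For a deterministic set $Q\subset[p]$, define
$$W_Q=\sum_{i=1}^p h_t(i)^2\,E\big[(1+L)^{2|C_i\cap Q|}\mid\mathcal S_i\big].$$

**Lemma 4.** *The laws of $(X_t(i))_{i\in Q}$ from any two initial states are at total variation distance at most $2\sqrt{W_Q}$.*

*Proof.* Call $i\in Q$ *blue* if $\omega_{i,t}$ is a reset, *red* if $\mathcal S_i$ occurs, and *green* otherwise. Let $\mathcal H$ record the green nodes and all instructions on their lineages. It does not depend on the initial state, and it determines the green values.

Condition on $\mathcal H$. Let $V$ be the set of nodes of $Q$ that are not green, and let $\Gamma$ be the union of the green lineages. The instructions off $\Gamma$ are now conditioned on exactly the following event: each node of $V$ is blue, or has a lineage that reaches time $0$ avoiding $\Gamma$.

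*Step 1: the red blocks.* Partition the red set $R$ according to the endpoints of the lineages, and call the family of blocks $\mathcal R$. Let $\mathcal F$ be any family of disjoint nonempty subsets of $V$. Let $q(\mathcal F)$ be the unconditional probability that the lineages from $\bigcup\mathcal F$ reach time $0$, avoid $\Gamma$, and are partitioned into $\mathcal F$ by their endpoints. No other lineage from time $t$ visits the point $(i,t)$, so
$$P(\mathcal R=\mathcal F\mid\mathcal H)\ \propto\ q(\mathcal F)\prod_{i\in V\setminus\bigcup\mathcal F}b_i.$$

Let $\psi(B)$ be the unconditional probability that all lineages from $B$ end at a single point of time $0$. Suppose $\bigcup\mathcal F$ and $\bigcup\mathcal F'$ are disjoint. Summing over paths and using the disjointness property gives
$$q(\mathcal F\cup\mathcal F')\le q(\mathcal F')\prod_{B\in\mathcal F}\psi(B).$$
Compare the probabilities of $\mathcal R=\mathcal F\cup\mathcal F'$ and $\mathcal R=\mathcal F'$, using $b_i\ge1-\alpha$. Summing over $\mathcal F'$, we get
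$$P(\mathcal F\subset\mathcal R\mid\mathcal H)\le\prod_{B\in\mathcal F}(1-\alpha)^{-|B|}\psi(B). \tag{7}$$

*Step 2: a second moment.* Fix an initial state. Let $\mu$ be the conditional law of the values on $V$, and let $\nu=\mathrm{Ber}(\rho_w)^{\otimes V}$. Given also the red lineages, the red values $v_i$ are fixed, and the blue values are independent $\mathrm{Ber}(\rho_w)$ variables. Thus $d\mu/d\nu$ is an average of the functions
$$y\mapsto\prod_{i\in R}\frac{\mathbb I\{y_i=v_i\}}{\nu(y_i=v_i)}.$$
Two such functions, with red sets $R$ and $R'$, have inner product at most $\rho_*^{-|R\cap R'|}$ in $L^2(\nu)$. Hence
$$1+\chi^2(\mu\|\nu)\le E\big[\rho_*^{-|R\cap R'|}\mid\mathcal H\big],$$
where $(R',\mathcal R')$ is a conditionally independent copy of $(R,\mathcal R)$.

Choose a maximal matching between the blocks of $\mathcal R$ and those of $\mathcal R'$, where only intersecting blocks may be matched. By maximality, every node of $R\cap R'$ lies in a matched block. So $|R\cap R'|$ is at most the sum of $|B|+|B'|$ over the matched pairs. Summing over all possible matchings and using (7), we obtain
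$$1+\chi^2(\mu\|\nu)\le\prod_{\substack{B,B'\subset Q\\ B\cap B'\ne\emptyset}}\Big(1+L^{|B|+|B'|}\psi(B)\psi(B')\Big)\le\exp\bigg(\sum_{i\in Q}\Big(\sum_{B:\,i\in B\subset Q}L^{|B|}\psi(B)\Big)^2\bigg).$$

For $i\in B$ we have $\psi(B)=h_t(i)\,P(B\subset C_i\mid\mathcal S_i)$. The inner sum is therefore at most $h_t(i)\,E[(1+L)^{|C_i\cap Q|}\mid\mathcal S_i]$. By Jensen's inequality, the exponent is at most $W_Q$. It follows that
$$\|\mu-\nu\|_{TV}\le\min\Big(1,\tfrac12\sqrt{e^{W_Q}-1}\Big)\le\sqrt{W_Q}.$$
The measure $\nu$ is the same for both initial states. Apply the triangle inequality and average over $\mathcal H$. ∎

### 5.5 Combining the Bounds

*Proof of (3).* The case $t=0$ is trivial, so let $t\ge1$. Let $Q$ be the set of nodes visited at time $t$ by the lineages started at time $t+s_0$. The instructions after time $t$ determine $Q$ and are independent of the earlier ones. Given them, $X_{t+s_0}$ is a function of $(X_t(i))_{i\in Q}$. Lemma 4 and Jensen's inequality give
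$$d(t+s_0)\le2\sqrt{EW_Q}.$$

If $B\subset Q$, then the points $(j,t)$ with $j\in B$ are reached along disjoint paths. A union bound over such paths gives
$$P(B\subset Q)\le\prod_{j\in B}\sum_i(\bar A^{s_0})_{ij}\le\delta_{s_0}^{|B|}.$$
Hence, for every fixed set $C$,
$$E(1+L)^{2|C\cap Q|}=\sum_{B\subset C}(2L+L^2)^{|B|}P(B\subset Q)\le\exp\big(2L^2\delta_{s_0}|C|\big).$$
The choice of $s_0$ ensures that $2L^2\delta_{s_0}\le1/(4G^2)$. Lemma 3 now gives $EW_Q\le2\|h_t\|_2^2$, and (3) follows. ∎

*Proof of items 1–3.* Since $\bar A\mathbf 1\le\alpha\mathbf 1$, we have $h_{t+s}\le\alpha^sh_t$ entrywise. So (3) gives $d(t_*+s+s_0)\le3\alpha^s$, which proves item 1.

If $t=t_{mix}(\theta)<t_*$, then $\|h_t\|_2\ge\alpha^{-(t_*-1-t)}$. Together with (5), this proves item 2.

For item 3, apply (4) at $t=t_x(1-\theta)$, with the least $s\ge1$ such that $G\alpha^s\le\theta^3$. Maximizing over $x$ gives the statement for $t_{mix}$. ∎

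## 6 Proof of Theorem 4

### 6.1 A Subadditive Measure of Information

An *experiment* $\mathcal E=(P_0,P_1)$ is a pair of laws on a finite set, indexed by an input bit. For $0<s<1$, put $P_s=(1-s)P_0+sP_1$ and
$$J_{\mathcal E}(s)=\sum_y\frac{(P_1(y)-P_0(y))^2}{P_s(y)},\qquad \Phi(\mathcal E)=\max\{J_{\mathcal E}(r),J_{\mathcal E}(1-r)\}.$$
Terms $0/0$ are read as $0$. Term by term, $J_{\mathcal E}$ is convex, $sJ_{\mathcal E}(s)$ is nondecreasing, and $(1-s)J_{\mathcal E}(s)$ is nonincreasing. Swapping $P_0$ and $P_1$ leaves $\Phi$ unchanged. By Cauchy–Schwarz and convexity,
$$4\|P_1-P_0\|_{TV}^2\le J_{\mathcal E}(1/2)\le\Phi(\mathcal E). \tag{8}$$

The product of two experiments is $\mathcal E\otimes\mathcal E'=(P_0\otimes P_0',\,P_1\otimes P_1')$.

**Lemma 5.** $\Phi(\mathcal E\otimes\mathcal E')\le\Phi(\mathcal E)+\Phi(\mathcal E')$.

*Proof.* See Appendix A. ∎

Let $N_a\mathcal E$ be the experiment that replaces its input $z$ by a $\mathrm{Ber}(az+(1-a)\rho_w)$ bit and feeds that bit to $\mathcal E$.

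**Lemma 6.** *If $0<a\le\alpha$, then $\Phi(N_a\mathcal E)\le\lambda\Phi(\mathcal E)$.*

*Proof.* From the definition, $J_{N_a\mathcal E}(s)=a^2J_{\mathcal E}(as+(1-a)\rho_w)$. For $s\in\{r,1-r\}$, the argument on the right lies in $[r',1-r']$, where $r'=r(a+(1-a)\kappa)\le r$. By the convexity and monotonicity properties above, $J_{\mathcal E}\le(r/r')\Phi(\mathcal E)$ on this interval. The resulting factor $a^2/(a+(1-a)\kappa)$ is increasing in $a$, so it is at most $\lambda$. ∎

### 6.2 Proof of the Mixing Time Bound

Independently for each point $(i,k)$, select the parent $(j,k-1)$ with probability $a_{ij}/\alpha_i$. Given the selections, draw $X_k(i)$ from $\mathrm{Ber}(\alpha_if_{ij}(X_{k-1}(j))+b_i\rho_w)$, using independent randomness at each point. This again realizes (2).

Condition on the selections. The points at time $t$ and their ancestors form a forest with $p$ leaves and with roots at time $0$. Each vertex defines an experiment, whose input is its value and whose output is the values of the leaves below it. We claim that a vertex at time $k$ with $n$ leaves below it has $\Phi\le6n\lambda^{t-k}$.

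At a leaf, $J(s)=1/(s(1-s))$, so $\Phi=6$. At any other vertex, the experiment is a product over its children. A child at node $i$ with experiment $\mathcal E$ contributes $N_{\alpha_i}\mathcal E$, with the two laws swapped if the edge is negative. Lemmas 5 and 6 prove the claim by induction.

Now fix initial states $x$ and $y$. The two conditional laws of $X_t$ form a product of experiments, one for each root $(j,0)$. If $x_j\ne y_j$, the factor is the experiment of that root, possibly swapped. If $x_j=y_j$, the factor has $\Phi=0$. By Lemma 5 and (8), the two laws are at distance at most $\sqrt{3p\lambda^t/2}$. The selections do not depend on the initial state, so averaging over them completes the proof. ∎

## 7 Lower Bounds on the Worst-Case Mixing Time

Fix $\alpha,\rho_w,\theta\in(0,1)$. Let $T_p$ be the largest value of $t_{mix}(\theta)$ among BAR processes on $p$ nodes with row sums at most $\alpha$. Put
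$$c=\liminf_{p\to\infty}\frac{T_p\log(1/\alpha)}{\log p}.$$
The bound (1) gives $c\le1$.

**Theorem 5.** *If $\rho_w(1-\rho_w)\ge1/6$, then*
$$T_p=\frac{\log p}{2\log(1/\alpha)}+O(1).$$
*If $\rho_w(1-\rho_w)<1/6$, then $1/2<c<1$. Moreover, $c\to1$ as $\rho_w\to0$. All the lower bounds hold already for positive edges and in-degree one.*

We use two published results. On the $k$-ary tree, let each child of a vertex with value $z$ be independently $\mathrm{Ber}(\epsilon z+(1-\epsilon)\rho_w)$, where $0<\epsilon<1$. Call $(k,\epsilon)$ *reconstructible* if the laws of level $n$ given the two root values are at total variation distance bounded away from zero, uniformly in $n$.

* (Liu and Ning, 2019, Theorem 1.2.) Suppose $\rho_w(1-\rho_w)<1/6$, and let $\epsilon_k$ be the threshold above which $(k,\epsilon)$ is reconstructible. Then $\lim_{k\to\infty}k\epsilon_k^2<1$.
* (Mossel, 2001.) If $k\epsilon>1$, then $(k,\epsilon)$ is reconstructible for all sufficiently small $\rho_w$.

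*Proof of Theorem 5.* The upper bounds follow from Theorem 4. For the first lower bound, apply Theorem 3 to $\hat A=\bar A=\alpha I$.

Next we show that if $k\ge2$ and $(k,\alpha^\ell)$ is reconstructible, then
$$c\ge\frac{\ell\log(1/\alpha)}{\log k}. \tag{9}$$
Take a $k$-ary tree of depth $n$, and replace every edge by a path of length $\ell$ directed away from the root. Give the root a self-loop, and make every edge positive with weight $\alpha$. This network has at most $2\ell k^n$ nodes.

At time $n\ell$, its leaves are distributed as level $n$ of the tree process with $\epsilon=\alpha^\ell$, started from the initial value of the root. Hence, for some initial state, some event has a probability at time $n\ell$ that differs from its stationary probability by at least $\beta>0$. Here $\beta$ does not depend on $n$.

Take $N$ disjoint copies of the network, and count the copies in which this event occurs. Hoeffding's inequality gives $d(n\ell)\ge1-2e^{-N\beta^2/2}$, which exceeds $\theta$ for a suitable constant $N$. Choose the largest $n$ with $2N\ell k^n\le p$, and give each unused node a self-loop. Then $T_p>n\ell$, which proves (9).

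If $\rho_w(1-\rho_w)<1/6$, take $k=\lceil\alpha^{-2\ell}\rceil-1$. Then $k\alpha^{2\ell}<1$, and $k\alpha^{2\ell}\to1$ as $\ell\to\infty$. For large $\ell$ the result of Liu and Ning applies, and (9) gives $c>1/2$.

Finally, take $k=\lfloor\alpha^{-\ell}\rfloor+1$. By Mossel's result, (9) holds for all sufficiently small $\rho_w$. Its right side tends to $1$ as $\ell\to\infty$. ∎

## 8 Conclusions

The Euclidean norm of $\bar A^t\mathbf 1$ determines the mixing time of a balanced BAR process up to $O(1+\log K)$ steps. Every BAR process converges within a window of that length. Over all networks, the leading term of (1) can always be reduced, and it can be halved exactly when $\rho_w(1-\rho_w)\ge1/6$. We have not determined the location of the cutoff for unbalanced signs, or the value of $c$ when $\rho_w(1-\rho_w)<1/6$.

## Appendix A. Proof of Lemma 5

For fixed $s\in(0,1)$, the quantity $J_{\mathcal E}(s)$ is continuous in $(P_0,P_1)$. We may therefore assume that all probabilities are positive. By swapping the inputs, it suffices to bound $J_{\mathcal E\otimes\mathcal E'}(r)$.

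**Coordinates.** Regard $\xi=(P_1-P_0)/(\sqrt3P_r)$ as a random variable under $P_r$. Then $E\xi=0$, and
$$\frac{P_1}{P_r}=1+\frac{\sqrt3+1}{2}\,\xi,\qquad \frac{P_0}{P_r}=1-\frac{\sqrt3-1}{2}\,\xi,\qquad \frac{P_{1-r}}{P_r}=1+\xi.$$
Thus $1-\sqrt3<\xi<1+\sqrt3$, which means that $g(\xi):=2+2\xi-\xi^2>0$. Also,
$$J_{\mathcal E}(r)=3E\xi^2,\qquad J_{\mathcal E}(r)-J_{\mathcal E}(1-r)=3E\frac{\xi^3}{1+\xi}. \tag{10}$$

Define $\eta$ in the same way from $\mathcal E'$, independently of $\xi$. Put $u=\xi+\eta$ and $v=\xi\eta$. Relative to $P_r\otimes P_r'$, the $r$-mixture of the product experiment has density $1+v/2>0$. The difference of its two laws has density $\sqrt3(u+v)$. Hence $J_{\mathcal E\otimes\mathcal E'}(r)=3E[2(u+v)^2/(2+v)]$.

With $M=(u-2)^2/(2+v)$, we have the identity
$$\frac{2(u+v)^2}{2+v}=u^2+2v-\frac v2(u-2)^2+\frac{v^2}2M.$$
Since $\xi$ and $\eta$ are independent and centered, $Ev=0$ and $E[v(u-2)^2]=2Ev^2$. Therefore
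$$J_{\mathcal E\otimes\mathcal E'}(r)=J_{\mathcal E}(r)+J_{\mathcal E'}(r)+\tfrac32E[v^2(M-2)]. \tag{11}$$

**A pointwise inequality.** We claim that
$$\tfrac32(M-2)\le-(3-\eta)\frac{\xi}{1+\xi}-(3-\xi)\frac{\eta}{1+\eta}. \tag{12}$$
The right side equals $-(3u+4v-uv)/(1+u+v)$. After clearing the positive denominators, (12) becomes
$$H:=2(2+v)\big(3+(u-1)v\big)-3(u-2)^2(1+u+v)\ge0.$$

For $u\ge1$, this follows from the identity
$$H=2(u-1)\,g(\xi)g(\eta)+\big(2+(u-2)^2\big)(2+v)+(u-1)(u-2)^2.$$
To check it, use $g(\xi)g(\eta)=(2+v)^2-2(u-2)(2+v)-2(u-2)^2$.

Otherwise $-2<u<1$, and $H$ is concave in $v$ for fixed $u$. We have $-1-u\le v\le u^2/4$, because $(1+\xi)(1+\eta)>0$ and $(\xi-\eta)^2\ge0$. At the left endpoint,
$$H=2(1-u)(4-u^2)\ge0.$$
At the right endpoint, with $m=u/2>-1$,
$$H=2m^2(1+m)(2m^2-9m+13)\ge0,$$
since the last factor has negative discriminant. This proves (12).

**Conclusion.** Put $\tau=\frac13E[\xi^2(3-\xi)]$, and define $\tau'$ in the same way from $\eta$. Since $\xi<3$, we have $\tau\ge0$. Since $\xi>-3/4$ and $E\xi=0$,
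$$0\le E\Big[\big(\xi+\tfrac34\big)\big(\xi-\tfrac{15}8\big)^2\Big]=\tfrac{675}{256}-3\tau.$$
So $\tau\in[0,1]$, and likewise $\tau'\in[0,1]$. Multiply (12) by $v^2$ and take expectations. With (10) and (11), this gives
$$J_{\mathcal E\otimes\mathcal E'}(r)\le(1-\tau')J_{\mathcal E}(r)+\tau'J_{\mathcal E}(1-r)+(1-\tau)J_{\mathcal E'}(r)+\tau J_{\mathcal E'}(1-r).$$
The right side is at most $\Phi(\mathcal E)+\Phi(\mathcal E')$. ∎
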